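# On Smooth Landscapes, Two Batches Match SGD's Expected Test Loss to Third Order, and Fourth Order Takes One Batch per Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a learner that sees $N$ i.i.d. training losses only through $K$ weighted sums can reproduce the expected test loss of batch-size-one SGD. We consider smooth, possibly non-convex losses with sub-Gaussian derivative bounds, in dimension at least two. SGD runs for $T$ steps of whole epochs, with learning rate $\eta$ and any data-independent shuffle. For $2\le K<N$ and $\eta T\le 1-K/N$, the minimax error is

$$\Theta\big(\eta^4T^2(1/K-1/N)\big).$$

The upper bound comes from randomly reweighting fixed batches. Two batches already give agreement through order $\eta^3$, one order beyond the known covariance regularizer. The lower bound shows that even an adaptive, computationally unbounded learner does worse than SGD by this amount, on a landscape that depends on $\eta,T,N,K$. On a fixed family of four-dimensional landscapes, agreement through order $\eta^4$ is impossible for every $K<N$.

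## 1. Introduction

Stochastic gradient descent (SGD) with singleton batches responds to each training sample separately. Large-batch methods respond only to averages. We ask how much of SGD's expected test loss can be recovered from those averages.

The space-time analysis of SGD (Anonymous, n.d.; see also Tenka, 2020) gives a first answer. Its Corollary 4 states that gradient descent (GD), regularized by an unbiased estimate of the gradient covariance, matches SGD's expected test loss through order $\eta^2$. Two batches suffice to form such an estimate. Since that paper's diagrams describe every order in $\eta$, one might hope to cancel the remaining orders one at a time, using a few more batches for each.

We show that **exactly one more order** is available. For the smooth landscapes of Section 2, randomly reweighting two batches emulates SGD through order $\eta^3$, **non-Gaussian terms included**, for any epoch number and any data-independent shuffle. Order $\eta^4$ requires as many batches as there are samples. For $\eta T\le1-K/N$, we also find the **minimax error** with $K$ batches, up to constants that depend only on the smoothness bound.

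The obstruction is statistical. On a curved landscape, SGD's discrete steps record the sum of squares of the gradient noise in the weights. SGD thus measures the noise variance from $N$ observations, whereas $K$ batches supply only $K$.

### 1.1. Related Work

Roberts (2018) showed that two regularized GD steps emulate two half-batch steps up to $O(\eta^3)$, and the space-time analysis extends this to whole epochs. Smith et al. (2021) obtain a second-order modified loss for the mean iterate under random shuffling. Geiping et al. (2022) use such penalties to train well with full batches. Novack et al. (2023) find experimentally that the penalties lose their benefit when computed from large micro-batches. We know of no earlier third-order emulation from a bounded number of batches, and no earlier limit on the order attainable from $K$ batches.

Wu et al. (2020) multiply per-sample losses by random weights that reproduce the covariance of SGD's noise, and they prove a risk bound for linear regression. Our emulator also uses random weights. These are constant on large batches and correlated across time, and they reproduce third moments too. Weights with unit second and third moments come from the wild bootstrap (Liu, 1988; Mammen, 1993).

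Amir et al. (2021) bound from below the number of iterations that full-batch methods need on non-smooth convex problems. We allow unlimited iterations and count batches instead. Abbe et al. (2021) show that precise batch gradients can reveal individual samples when the learner designs the model. Here the losses are given.

Our proofs use Lindeberg's replacement method and the van Trees inequality (see Gill & Levit, 1995). Our hard landscape exploits the norm growth caused by scale-invariant losses (Arora et al., 2019). The fourth-order barrier is an instance of the non-existence of nonnegative unbiased estimators, a theme of Jacob & Thiery (2015).

## 2. Background and Notation

### 2.1. A Bounded Backdrop: Landscapes

Weights lie in $\mathbb R^d$ and start at a fixed $\theta_0$. For a $C^9$ function $f$, we write

$$\|f\|=\max_{1\le k\le9}\ \sup_\theta\|\nabla^kf(\theta)\|_{\rm op}.$$

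A *landscape* is the law of a random $C^9$ loss $l_n$ with $\mathbb E|l_n(\theta_0)|<\infty$. Its *test loss* is $l=\mathbb El_n$. The class $\mathcal L_L$ consists of the landscapes with

$$\mathbb E\exp(\|l_n\|^2/L^2)\le2.$$

In particular, $\|l\|\le L$. The training losses $l_1,\dots,l_N$ are i.i.d. Unless we say otherwise, positive constants $c,C$ depend only on $L$ and may change from line to line.

### 2.2. The Protagonist: Pure SGD

A *schedule* $(n_t:0\le t<T)$ concatenates $M$ permutations of $\{1,\dots,N\}$, so $T=MN$. It may be random, but it is independent of the data. SGD updates

$$\theta_{t+1}=\theta_t-\eta\nabla l_{n_t}(\theta_t)$$

and has expected test loss $R_{\rm SGD}=\mathbb E\,l(\theta_T)$. As in the space-time analysis, we call $\eta T$ the *physical time*.

### 2.3. The Understudies: Batch Learners

A *$K$-batch learner* $\mathcal A$ knows $\theta_0$, $\eta$ and the schedule. It makes at most $K$ queries $w\in\mathbb R^N$, possibly at random and adaptively. Each query returns the entire function $\sum_nw_nl_n$. The learner then outputs weights $\hat\theta$ by any measurable rule, and $R_{\mathcal A}=\mathbb E\,l(\hat\theta)$.

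The learner may evaluate the returned functions and their derivatives as often as it likes. The definition therefore covers any optimizer run on $K$ batch losses, with any regularizer, momentum, preconditioner or injected noise built from them. SGD itself is an $N$-batch learner.

### 2.4. A Rough Rehearsal: What Averaging Erases

The following heuristic predicts our rate. At second order, SGD's displacement contains a term of size $\eta^2T$ that is quadratic in the gradient noise. From $K$ batches, we can estimate that term without bias but with relative variance about $1/K$. SGD's own version has relative variance about $1/N$. The excess variance reaches the test loss through the Hessian and costs about $(\eta^2T)^2(1/K-1/N)$.

## 3. The Price of Large Batches

### 3.1. Recipe for Synthetic Samples

Let $I$ be a *block* of $n\ge3$ training indices, and put $p=\lfloor n/3\rfloor/n\in[\frac15,\frac13]$. Split $I$ into batches of sizes $pn$ and $(1-p)n$. Set $u_m=\sqrt{(1-p)/p}$ on the first batch and $u_m=-\sqrt{p/(1-p)}$ on the second. Then $|u_m|\le2$ and

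$$\sum_mu_m=0,\qquad\sum_mu_m^2=n,\qquad\sum_mu_m^3=\gamma n,\qquad\gamma=\frac{1-2p}{\sqrt{p(1-p)}}\ge\frac1{\sqrt2}.$$

Draw $r$ uniformly from $I$. Independently, draw $\alpha\in\{-2,0,2\}$ with $\mathbb P(\alpha=\pm2)=\frac18\pm\frac1{16\gamma}$, so that $\mathbb E\alpha^2=1$ and $\mathbb E\alpha^3=1/\gamma$. With $\bar l$ the block's average loss, define the *synthetic losses*

$$\tilde l_j=\bar l+\alpha\Big(\mathbf 1[j=r]-\frac1n\Big)\sum_{m\in I}u_ml_m,\qquad j\in I.\tag{1}$$

Each is a linear combination of the two batch averages. Descent on them is GD with one randomly placed kick per epoch, whose opposite is spread evenly over the block's steps.

**Key Lemma 1.** *Let $\eta T\le1$ and fix a landscape in $\mathcal L_L$. Replace the losses in disjoint blocks $I_1,\dots,I_J$ by synthetic losses, using independent coins for each block, and keep all other losses. Running SGD on the result changes its expected test loss by at most*

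$$C\eta^4M^2\sum_i|I_i|^2.$$

Appendix A gives the proof.

### 3.2. The Minimax Rate

**Theorem 1.** *For every $L>0$ there are $c,C>0$ with the following property. Let $d\ge2$, $M\ge1$, $2\le K<N$ and $0<\eta T\le1-K/N$. For every schedule,*

$$c\,\eta^4T^2\Big(\frac1K-\frac1N\Big)\le\inf_{\mathcal A}\sup_{\mathcal L_L}\big(R_{\mathcal A}-R_{\rm SGD}\big)\le\inf_{\mathcal A}\sup_{\mathcal L_L}\big|R_{\mathcal A}-R_{\rm SGD}\big|\le C\,\eta^4T^2\Big(\frac1K-\frac1N\Big),$$

*where $\mathcal A$ ranges over $K$-batch learners. The upper bound holds for all $d\ge1$ and $\eta T\le1$, and it uses only averages over disjoint batches fixed in advance. The lower bound also holds for $K=1$.*

Note the sign in the lower bound: the learner **generalizes worse** than SGD. We prove the upper bound in Appendix A and the lower bound in Appendices B and C.

### 3.3. The Fourth-Order Barrier

The hard landscapes of Theorem 1 vary with $\eta$. The space-time analysis instead fixes a landscape and compares Taylor coefficients. The barrier persists in that sense.

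**Theorem 2.** *There is a countable family of landscapes on $\mathbb R^4$, contained in one class $\mathcal L_L$, with the following property. Fix any $1\le K<N$, any $M$ and any schedule. No family $(\mathcal A_\eta)$ of $K$-batch learners satisfies*

$$R_{\mathcal A_\eta}-R_{\rm SGD}=o(\eta^4)\qquad(\eta\to0)$$

*on every landscape of the family.*

We assume no regularity of $\mathcal A_\eta$ in $\eta$. Appendix D gives the proof.

## 4. Consequences and Applications

### 4.1. Two Batches in Place of a Regularizer

Apply Key Lemma 1 with the whole training set as one block.

**Corollary 1.** *For $N\ge3$ and $\eta T\le1$, a two-batch learner taking $T$ gradient steps has $|R_{\mathcal A}-R_{\rm SGD}|\le C\eta^4T^2$ throughout $\mathcal L_L$.*

At fixed physical time, this error is $O(T^{-2})$. The covariance regularizer can be a factor $N$ worse, even in one epoch.

To see this, take $l_n=(\theta-y_n)^2/2$ with uniform $y_n\in\{\pm1\}$, $\theta_0=0$ and $\eta N\le\frac12$. GD and SGD stay in $[-1,1]$, so we may cut the losses off smoothly outside a larger interval. A covariance estimate built from gradient differences is constant on $[-1,1]$, so it exerts no force. After $N$ steps, the expected test losses of SGD and GD differ by

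$$\frac{\eta^2}2\Big[\sum_{t<N}(1-\eta)^{2t}-\frac1N\Big(\sum_{t<N}(1-\eta)^t\Big)^2\Big]=\Theta(\eta^4N^3).$$

Corollary 1 gives $O(\eta^4N^2)$.

### 4.2. An Epoch in Seven Gradients

Between kicks, the two-batch emulator descends a fixed loss. We can compress those stretches (Appendix E).

**Corollary 2.** *Fix $N\ge3$ and $M=1$. A two-batch learner that evaluates at most seven gradients, each of a weighted sum of its two batch losses, has $R_{\mathcal A}-R_{\rm SGD}=O(\eta^4)$ on $\mathcal L_L$. The implied constant depends on $N$ and $L$.*

### 4.3. Dependence on Batch Size

With $B=N/K$ the nominal batch size, the rate in Theorem 1 is $\eta^4M^2N(B-1)$. Within that theorem's range, the unavoidable error thus grows **linearly in $B-1$**. For $K<2N/3$, every batch used by our optimal emulator contains at least $N/(4K)$ samples.

## 5. Conclusion

On smooth landscapes, **two batches emulate SGD's expected test loss through third order, and fourth order needs $N$**. For $\eta T\le1-K/N$, randomly reweighted fixed batches are minimax optimal up to constants.

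Our results have limits. They do not treat large physical time, and we have not optimized constants. The hard landscapes are non-convex, so convex classes may allow smaller errors. Finally, a regularizer that inspects all $N$ per-sample gradients counts as an $N$-batch learner, so our lower bounds do not constrain it.

## References

Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Amir, I., Carmon, Y., Koren, T., and Livni, R. Never go full batch (in stochastic convex optimization). *NeurIPS*, 2021.

Anonymous. A space-time approach to analyzing stochastic gradient descent. *Manuscript submitted to ICML*, n.d.

Arora, S., Li, Z., and Lyu, K. Theoretical analysis of auto rate-tuning by batch normalization. *ICLR*, 2019.

Geiping, J., Goldblum, M., Pope, P., Moeller, M., and Goldstein, T. Stochastic training is not necessary for generalization. *ICLR*, 2022.

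Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

Jacob, P. and Thiery, A. On nonnegative unbiased estimators. *Annals of Statistics*, 2015.

Liu, R. Bootstrap procedures under some non-i.i.d. models. *Annals of Statistics*, 1988.

Mammen, E. Bootstrap and wild bootstrap for high dimensional linear models. *Annals of Statistics*, 1993.

Novack, Z., Kaur, S., Marwah, T., Garg, S., and Lipton, Z. Disentangling the mechanisms behind implicit regularization in SGD. *ICLR*, 2023.

Roberts, D. SGD implicitly regularizes generalization error. *NeurIPS Workshop*, 2018. arXiv:2104.04874.

Smith, S., Dherin, B., Barrett, D., and De, S. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.

Tenka, S. A perturbative analysis of stochastic descent. *MIT S.M. Thesis*, 2020.

Wu, J., Hu, W., Xiong, H., Huan, J., Braverman, V., and Zhu, Z. On the noisy gradient descent that generalizes as SGD. *ICML*, 2020.

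## A. Derivation of the Upper Bound

We condition on the schedule. All our estimates are uniform in it.

### A.1. Interpolating One Block

We replace one block at a time. It suffices to show that replacing a block $I$ of size $n$ costs at most $C\eta^4M^2n^2$, whether the other blocks are real or synthetic.

Define matrices indexed by $I$:

$$P_{jm}=\mathbf 1[j=m]-1/n,\qquad\tilde P_{jm}=\alpha P_{jr}u_m.$$

For $A\in\{P,\tilde P\}$, all row and column sums vanish, and $\sum_j|A_{jm}|\le8$. The losses $\bar l+\sum_mA_{jm}l_m$ are the real ones when $A=P$ and the synthetic ones when $A=\tilde P$.

For $k=2,3$, we have $\mathbb E\alpha^k\sum_mu_m^k=n$. Averaging over $r$ gives

$$\mathbb E\sum_m\prod_{i=1}^k\tilde P_{j_im}=\sum_m\prod_{i=1}^kP_{j_im}.\tag{2}$$

This also holds for $k=1$, where both sides vanish.

Let $z_m=l_m-l$. For $\xi,\lambda\in[0,1]^I$, place in slot $j\in I$ the loss

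$$l+\sum_{m\in I}\big(\xi_m/n+\lambda_mA_{jm}\big)z_m.$$

Let $G_A(\xi,\lambda)$ be the final test loss of SGD on these slots together with the slots outside $I$. Put $g_A(s)=\mathbb E\,G_A(\mathbf 1,s\mathbf 1)$. We must bound $|g_P(1)-g_{\tilde P}(1)|$.

### A.2. Bounding Derivatives

**Lemma 2.** *Consider a mixed partial derivative of $G_A$ of order $a$ in the variables $\xi$ and order $b$ in the variables $\lambda$, with $1\le a+b\le8$. Uniformly in $(\xi,\lambda)$, it is dominated by a random variable of mean at most $C(\eta M)^a(\eta\sqrt M)^b$.*

*Proof.* Let $F_t$ be the loss used at step $t$, and let $\Lambda=1+\frac1N\sum_{m=1}^N\|l_m\|$. The bound on absolute column sums and $\eta T\le1$ give $\eta\sum_t\|F_t\|\le C\Lambda$. In particular, the path $(\theta_t)$ has length at most $C\Lambda$.

Label the differentiations by $i$. The $i$th acts on $\xi_{m_i}$ or on $\lambda_{m_i}$. The loss $F_t$ is affine in these variables, and $\partial_iF_t=w_t^iz_{m_i}$ with $\sum_t|w_t^i|\le8M$. For a $\lambda$-derivative, $w^i$ sums to zero over each epoch, so its partial sums have absolute value at most $8$.

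Set $e_i=\eta M\|z_{m_i}\|$ for a $\xi$-derivative and $e_i=\eta\sqrt M\|z_{m_i}\|$ for a $\lambda$-derivative. For a set $J$ of labels, put $e_J=\prod_{i\in J}e_i$. For a sequence of tensors, define

$$[Y]=\max_t|Y_t|+M^{-1/2}\sum_t|Y_{t+1}-Y_t|.$$

This norm is submultiplicative when we apply multilinear maps to vectors. We claim that

$$[\partial_J\theta]\le Ce^{C\Lambda}e_J\qquad(J\ne\emptyset),\tag{3}$$

and we induct on $|J|$.

Differentiating $\theta_t=\theta_0-\eta\sum_{s<t}\nabla F_s(\theta_s)$ gives

$$\partial_J\theta_t=-\eta\sum_{s<t}\nabla^2F_s\,\partial_J\theta_s-\eta\sum_{s<t}\sum_{|\mathcal P|\ge2}\nabla^{|\mathcal P|+1}F_s\big(\partial_Q\theta_s:Q\in\mathcal P\big)-\eta\sum_{i\in J}\sum_{s<t}w_s^iY_s^i.\tag{4}$$

Here $\mathcal P$ ranges over partitions of $J$, the derivatives of $F_s$ are evaluated at $\theta_s$, and $Y_s^i=\partial_{J\setminus\{i\}}\big(\nabla z_{m_i}(\theta_s)\big)$.

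By induction, the middle term of (4) has norm at most $Ce^{C\Lambda}e_J$.

For the last term, the bound on path length gives $[\nabla^kz_{m_i}(\theta)]\le C\Lambda\|z_{m_i}\|$ for $1\le k\le8$. The chain rule and induction then give

$$[Y^i]\le Ce^{C\Lambda}\|z_{m_i}\|\,e_{J\setminus\{i\}}.$$

Consider the sequence $t\mapsto\sum_{s<t}w_s^iY_s^i$. Its total variation is at most $8M[Y^i]$, so its norm is at most $16M[Y^i]$. For a $\lambda$-derivative, summation by parts bounds its maximum by $8\sqrt M[Y^i]$, so its norm is at most $16\sqrt M[Y^i]$. In both cases, the last term of (4) has norm at most $Ce^{C\Lambda}e_J$.

Gronwall's inequality now bounds $\max_t|\partial_J\theta_t|$ by $Ce^{C\Lambda}e_J$. Substituting this into the first term of (4) proves (3).

Applying the chain rule to $l(\theta_T)$ gives $|\partial_JG_A|\le Ce^{C\Lambda}e_J$. Finally, $\mathbb E\big[e^{C\Lambda}\prod_i\|z_{m_i}\|\big]\le C$ by Hölder's inequality, Jensen's inequality and the definition of $\mathcal L_L$. ∎

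This domination justifies each differentiation under an expectation below.

### A.3. Agreement of the First Three Orders

At $s=0$, every slot of $I$ holds $\bar l$, so $g_P(0)=g_{\tilde P}(0)$. For $1\le k\le3$, the chain rule gives

$$g_A^{(k)}(0)=\sum_{\mathbf j\in I^k}\ \sum_{\mathbf m\in I^k}\mathbb E\Big[\prod_iA_{j_im_i}\Big]\,U^{\mathbf j}_{\mathbf m},\qquad U^{\mathbf j}_{\mathbf m}=\mathbb E\,\Phi_{\mathbf j}(z_{m_1},\dots,z_{m_k}).$$

Here $\Phi_{\mathbf j}$ is a $k$-linear form determined by $\bar l$ and by the slots outside $I$. We have used that $A$ is independent of these and of the data.

The block's losses are exchangeable and $\bar l$ is symmetric in them. Hence, for fixed $\mathbf j$, the entry $U^{\mathbf j}_{\mathbf m}$ depends only on which entries of $\mathbf m$ coincide. Since $k\le3$, the array $U^{\mathbf j}$ is a multiple of $\mathbf 1[m_1=\dots=m_k]$ plus arrays that each ignore some index.

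An array that ignores an index contributes nothing, because the rows of $A$ sum to zero. By (2), the remaining contribution is the same for $P$ and $\tilde P$. Thus $g_P$ and $g_{\tilde P}$ have the same cubic Taylor polynomial at $0$.

### A.4. Size of the Fourth Order

We have $g_A^{(4)}(s)=\sum_{\mathbf m\in I^4}H_{\mathbf m}(\mathbf 1,s\mathbf 1)$, where

$$H_{\mathbf m}=\mathbb E\,\partial_{\lambda_{m_1}}\cdots\partial_{\lambda_{m_4}}G_A.$$

Call $m$ *lonely* if it occurs exactly once in $\mathbf m$. If $m$ is lonely and $\xi_m=\lambda_m=0$, the trajectory does not involve $z_m$. The derivative inside the expectation is then linear in $z_m$, with coefficients independent of $z_m$. Since $\mathbb Ez_m=0$, we get $H_{\mathbf m}=0$ at every such point.

Suppose $\mathbf m$ has $q$ lonely indices. For each of them, apply the fundamental theorem of calculus along the segment from $(0,0)$ to $(\xi_m,\lambda_m)$. This expresses $H_{\mathbf m}$ through at most $2^q$ integrals of derivatives of order $4+q\le8$. Lemma 2 gives

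$$|H_{\mathbf m}|\le C(\eta\sqrt M)^4(\eta M)^q.$$

Such a tuple has at most $q+2$ distinct entries, so there are at most $Cn^{q+2}$ of them. Because $n\eta M\le1$, summing over tuples gives $|g_A^{(4)}|\le C\eta^4M^2n^2$. Taylor's theorem proves Key Lemma 1. ∎

### A.5. Choosing the Blocks

Each block costs two queries, and each retained sample costs one.

If $K\ge2N/3$, use $N-K$ blocks of size three and retain the other samples. This takes exactly $K$ queries, and $\sum_i|I_i|^2=9(N-K)$.

If $K<2N/3$, split all the samples into $\lfloor K/2\rfloor$ blocks whose sizes differ by at most one. Each size is at least $\max(3,3N/(2K))$ and at most $4N/K$. Hence $\sum_i|I_i|^2\le4N^2/K$.

In both cases, $\sum_i|I_i|^2\le12N^2(1/K-1/N)$. Key Lemma 1 gives the upper bound of Theorem 1. ∎

## B. Gaussian Queries and a Curved Landscape

**Lemma 3.** *Suppose $l_n=a_n\varphi+\psi_n$, where $\varphi$ is a fixed function and the $a_n\sim\mathcal N(0,v)$ are i.i.d. and independent of $(\psi_n)$. For $K\le N$, any $K$-batch learner can be simulated from $(\psi_n)$, independent coins, and $K$ further independent $\mathcal N(0,v)$ variables. The simulation does not depend on $v$.*

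*Proof.* Reveal $(\psi_n)$ to the learner. The answer to a query $w$ is then determined by $w\cdot a$. Replace each query by its normalized component orthogonal to the earlier queries. If that component vanishes, use any new orthogonal unit vector. The original answers remain computable.

Given the past, the projection of $a$ orthogonal to the earlier queries is an isotropic centered Gaussian of variance $v$. Each new answer is therefore $\mathcal N(0,v)$ and independent of the past. ∎

For both lower bounds, we fix smooth, compactly supported functions $f,h$ on $\mathbb R^2$ such that:

- $\nabla f\cdot\nabla h=0$ everywhere;
- $f=\arg\theta$ and $h=|\theta|-1$ on the closed disk $\mathcal B$ of radius $\frac14$ about $(1,0)$.

To construct them, take $h$ radial and supported in $\frac12<|\theta|<\frac32$. Take $f$ to be a smooth periodic function of the angle, multiplied by a radial cutoff that equals $1$ on this annulus.

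## C. Derivation of the Lower Bound

We work in $\mathbb R^2$ with $\theta_0=(1,0)$. Translating and adding unused coordinates gives the general case. Let $1\le K<N$, and write

$$\tau=\eta T,\qquad D=N-K,\qquad D_*=\min(K,D),\qquad\Gamma=\frac1K-\frac1N=\frac D{KN}.$$

Until Appendix C.4, constants are absolute, and we assume $\tau\le\delta D/N$ for a small absolute $\delta>0$. Since $DK\le ND_*$, this implies

$$\frac{\tau^2}N\le\frac{\tau^2}{D_*}\le\delta^2\Gamma.\tag{5}$$

### C.1. The Hard Family

Set

$$\beta=(1-\eta)^T,\qquad\omega_n=\sum_{t:\,n_t=n}(1-\eta)^{T-1-t},\qquad\Omega=\sum_n\omega_n=\frac{1-\beta}\eta.$$

Then $\frac12\le\beta\le1$ and $\beta M\le\omega_n\le M$. Define

$$\kappa=\frac{\eta^2\Omega(N+2)}{2N\beta},\qquad s^2=\frac{8N\kappa^2}{D_*}.$$

These do not depend on the schedule, and

$$\eta^2T/2\le\kappa\le2\eta^2T\le2\tau^2/N.\tag{6}$$

In particular, $\kappa,s\le1$ for small $\delta$.

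For $v\in[e^{-18},1]$, let

$$l_n=a_nf+\tfrac12(h-y_n)^2,\qquad a_n\sim\mathcal N(0,v),\quad y_n\sim\mathcal N(\kappa v,s^2),$$

with all $a_n,y_n$ independent. Since $\|l_n\|\le C(1+|a_n|+|y_n|)$, these landscapes lie in $\mathcal L_{L_0}$ for an absolute $L_0$.

The test loss is $\frac12(h-\kappa v)^2+\frac12s^2$. Any method with output $\hat\theta$ therefore has

$$R=\tfrac12(\kappa v)^2\rho+\tfrac12s^2,\qquad\rho=\mathbb E\Big(\frac{h(\hat\theta)}{\kappa v}-1\Big)^2.\tag{7}$$

Thus $\rho$ is the relative risk of $h(\hat\theta)/\kappa$ as an estimator of $v$.

### C.2. SGD Estimates the Variance Well

Let $x_t=h(\theta_t)$. We compare $x_T$ with

$$x^*=\sum_n\omega_n\big(\eta y_n+\eta^2a_n^2/2\big).$$

This is the final value of the recursion $x\mapsto(1-\eta)x+\eta y_{n_t}+\eta^2a_{n_t}^2/2$ started at $0$.

**Lemma 4.** $\|x_T-x^*\|_{L^2}\le C\kappa\tau^2/\sqrt N$.

*Proof.* Put $\Xi_a=\sum_t\eta^2a_{n_t}^2$ and $\Xi=\Xi_a+\sum_t\eta|y_{n_t}|$. By Minkowski's inequality and (6),

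$$\|\Xi_a\|_{L^4}\le C\kappa,\qquad\|\Xi\|_{L^4}\le C\kappa\sqrt N.$$

One step has the form $\theta^+=\theta-\eta a\nabla f-\eta(x-y)\nabla h$. Write $x^+=h(\theta^+)$. Since $\nabla f\perp\nabla h$ and $h$ is bounded, Taylor's theorem gives

$$|x^+|\le(1+C\eta)|x|+C(\eta|y|+\eta^2a^2).$$

When $\eta|y|\le1$, we have absorbed $\eta^2y^2$ into $\eta|y|$. When $\eta|y|>1$, the bound follows from the boundedness of $h$. Hence $\max_t|x_t|\le C\Xi$ always. Also $|x^*|\le\Xi$.

Let $E$ be the event $\eta M\sum_n\|l_n\|\le\frac14$. On $E$, all iterates lie in $\mathcal B$. There, $\nabla h$ is the radial unit vector, and $\nabla f$ is tangential with length $1/(1+x)$. With $x'=(1-\eta)x+\eta y$, Pythagoras' theorem gives

$$(1+x^+)^2=(1+x')^2+\frac{\eta^2a^2}{(1+x)^2}.$$

Both $1+x$ and $1+x^+$ are at least $\frac34$. The radial component $1+x'$ is at least $\frac14$, because the step has length at most $\frac12$. Therefore

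$$x^+=x'+\frac{\eta^2a^2}{(1+x)^2(2+x'+x^+)}=x'+\frac{\eta^2a^2}2\big(1+O(\Xi)\big).$$

Summing over steps yields $|x_T-x^*|\le C\Xi\,\Xi_a$ on $E$. This has $L^2$ norm at most $C\kappa^2\sqrt N\le C\kappa\tau^2/\sqrt N$.

Outside $E$, we have $\sum_n\|l_n\|^2>N/(16\tau^2)$. For small $\delta$, Markov's inequality gives

$$\mathbb P(E^c)\le2^Ne^{-N/(16L_0^2\tau^2)}\le e^{-cN/\tau^2}.$$

The contribution of $E^c$ is at most $C\|\Xi\|_{L^4}\mathbb P(E^c)^{1/4}\le C\kappa\sqrt N\cdot\tau^2/N$. ∎

We next compute the relative risk of $x^*$. By the definition of $\kappa$,

$$\mathbb Ex^*=\kappa v\Big(1-\frac{2\beta}{N+2}\Big),\qquad\operatorname{Var}x^*=\Big(\frac{\eta^4v^2}2+\eta^2s^2\Big)\sum_n\omega_n^2.$$

For the first part of the variance, use $\sum_n\omega_n^2\le M\Omega\le\Omega^2/(N\beta)$. For the second, use $\sum_n\omega_n^2\le M^2N$. We obtain

$$\mathbb E\Big(\frac{x^*}{\kappa v}-1\Big)^2\le\frac4{(N+2)^2}+\frac{2N}{(N+2)^2}+\frac{8\tau^2}{D_*v^2}\le\frac2{N+2}+C\delta^2\Gamma.$$

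Lemma 4 adds at most $C\tau^2/\sqrt N$ to the square root of this risk. On squaring, (5) bounds each new term by $C\delta^2\Gamma$. Thus, for every $v\in[e^{-18},1]$,

$$\rho_{\rm SGD}\le\frac2{N+2}+C\delta^2\Gamma.\tag{8}$$

### C.3. Batch Learners Estimate It Poorly

By Lemma 3, we may regard $\hat v=h(\hat\theta)/\kappa$ as a bounded function of the labels $(y_n)$, of $K$ independent $\mathcal N(0,v)$ variables, and of independent coins. These observations have Fisher information for $\zeta=\log v$ equal to

$$K/2+N\kappa^2v^2/s^2\le K/2+D_*/8.$$

Give $\zeta\in[-18,0]$ the prior density proportional to $\sin^2(\pi\zeta/18)$. It vanishes at both endpoints and has Fisher information $4\pi^2/18^2<\frac18$.

Let $\sigma$ be the $\zeta$-derivative of the log joint density of parameter and observations. Then $\mathbb E\sigma=0$ and $\mathbb E\sigma^2\le K/2+D_*/4$. Put $\epsilon=\hat ve^{-\zeta}-1$. Integration by parts in $\zeta$ gives $\mathbb E[\epsilon\sigma]=\mathbb E\epsilon+1$, that is, $\mathbb E[\epsilon(\sigma-1)]=1$. By Cauchy–Schwarz,

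$$\mathbb E\epsilon^2\ge\frac1{1+\mathbb E\sigma^2}\ge\frac2{K+2+D_*/2}.$$

Hence some $v\in[e^{-18},1]$ satisfies

$$\rho_{\mathcal A}-\frac2{N+2}\ge\frac{2(D-D_*/2)}{(K+2+D_*/2)(N+2)}\ge\frac D{(7K/2)(2N)}=\frac\Gamma7.$$

For small $\delta$, (8) gives $\rho_{\mathcal A}-\rho_{\rm SGD}\ge\Gamma/14$. By (6) and (7),

$$R_{\mathcal A}-R_{\rm SGD}\ge c\,\eta^4T^2\Gamma.$$

### C.4. Rescaling

Now let $L$ be arbitrary and $\eta T\le1-K/N$. Put $\mu=\min(\delta,L/L_0)$. Construct the hard family for learning rate $\mu\eta$, and multiply its losses by $\mu$. The resulting landscapes lie in $\mathcal L_L$.

SGD with rate $\eta$ on the new losses is SGD with rate $\mu\eta$ on the old ones, and queries reveal the same information. The gap is therefore at least $c\mu^5\eta^4T^2\Gamma$. This completes the proof of Theorem 1. ∎

## D. Derivation of the Fourth-Order Barrier

Write $\theta=(\theta',\theta'')\in\mathbb R^2\times\mathbb R^2$, with both parts starting at $(1,0)$. Put $x=h(\theta')-h(\theta'')$. For $v\in\{1,\frac12,\frac13,\dots\}$, let

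$$l_n=a_nf(\theta')+b_nf(\theta'')+x^2/2,$$

where $a_n\sim\mathcal N(0,v)$ and the uniform signs $b_n\in\{\pm1\}$ are all independent. These landscapes lie in one class $\mathcal L_L$. They share the **nonnegative** test loss $x^2/2$.

**The loss of SGD.** Fix $N$ and $M$. The constants in the following pathwise estimates are polynomial in $\max_n|a_n|$, so we may take expectations.

We have $\theta_t-\theta_0=O(\eta)$. Also, $\nabla f\cdot\nabla h=0$ everywhere, and $\nabla^2h(\nabla f,\nabla f)=1$ at $(1,0)$. Taylor's theorem gives

$$x_{t+1}=x_t+O(\eta|x_t|)+\tfrac12\eta^2(a_{n_t}^2-1)+O(\eta^3).$$

By induction, $x_t=O(\eta^2)$ and $x_T=\frac12\eta^2M\big(\sum_na_n^2-N\big)+O(\eta^3)$. Hence

$$\frac{8R_{\rm SGD}}{\eta^4M^2}\longrightarrow N(N+2)v^2-2N^2v+N^2.\tag{9}$$

Let $S\sim\chi_K^2$. Since $\mathbb ES=K$ and $\mathbb ES^2=K(K+2)$, the limit in (9) equals $\mathbb E\,q(vS)$, where

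$$q(t)=\frac{N(N+2)}{K(K+2)}t^2-\frac{2N^2}Kt+N^2.$$

At $t_*=N(K+2)/(N+2)>0$, we have

$$q(t_*)=-\frac{2N^2(N-K)}{K(N+2)}<0.\tag{10}$$

**The loss of a learner.** Apply Lemma 3. Average the learner's test loss over the signs $b_n$, the coins, and the direction of the vector of $K$ Gaussian observations. These are independent of that vector's length, and their laws do not depend on $v$. We obtain bounded functions $\Psi_\eta\ge0$, independent of $v$, such that

$$\frac{8R_{\mathcal A_\eta}}{\eta^4M^2}=\mathbb E\,\Psi_\eta(vS).$$

Suppose $R_{\mathcal A_\eta}-R_{\rm SGD}=o(\eta^4)$ for every $v=1/j$. The law of $S/j$ has density $j^{K/2}e^{-(j-1)t/2}$ with respect to the law of $S$. By (9),

$$\mathbb E\big[\Psi_\eta(S)e^{-(j-1)S/2}\big]\longrightarrow\mathbb E\big[q(S)e^{-(j-1)S/2}\big]\qquad(j=1,2,\dots).$$

Taking linear combinations and using $\Psi_\eta\ge0$, we find that

$$\mathbb E\big[q(S)\,Q(e^{-S/2})^2\big]\ge0$$

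for every polynomial $Q$. By the Weierstrass approximation theorem, the same holds for every continuous $Q$ on $[0,1]$. A bump function $Q$ supported near $e^{-t_*/2}$ contradicts (10). ∎

## E. Compressing the Stretches Between Kicks

Take one block and one epoch. By (1), all synthetic losses but one equal

$$\varphi=\bar l-\frac\alpha N\sum_mu_ml_m.$$

The emulator thus performs a stretch of GD on $\varphi$, one exceptional step, and a second stretch of GD on $\varphi$.

Write $V=-\nabla\varphi$. A stretch of $j\ge2$ steps displaces $\theta$ by

$$\eta jV+\eta^2\binom j2V'V+\eta^3\Big[\binom j3V'V'V+\frac12\sum_{i<j}i^2\,V''(V,V)\Big]+O(\eta^4).$$

Set

$$c_j=\frac{j-1}2,\qquad b_j=\frac{j(j+1)}{6(j-1)},\qquad a_j=\frac{2(j-1)(j-2)}{j+1}.$$

Replace the stretch by the Runge–Kutta step $\theta\mapsto\theta+\eta\big(b_jk_1+(j-2b_j)k_2+b_jk_3\big)$, where

$$k_1=V(\theta),\qquad k_2=V(\theta+\eta c_jk_1),\qquad k_3=V\big(\theta+\eta(2c_j-a_j)k_1+\eta a_jk_2\big).$$

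The two expansions agree through $\eta^3$, because

$$jc_j=\binom j2,\qquad a_jb_jc_j=\binom j3,\qquad(j+2b_j)c_j^2=\sum_{i<j}i^2.$$

We execute stretches of length zero or one unchanged. The whole epoch then uses at most $3+1+3$ gradients.

For fixed $N$ and $\eta\le1$, the Taylor remainders and the Lipschitz constants of all these maps are bounded by polynomials in $\sum_m\|l_m\|$. The expected test loss therefore changes by $O(\eta^4)$. Together with Corollary 1, this proves Corollary 2. ∎
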